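# On the Best Possible Learning Rates of Adaptive Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive filters eventually learn faster than mean-square theory predicts. This paper determines how much faster they can be. We consider the almost-sure (a.s.) rate of a normalized filter as a function of its step size, and we compare all stationary ergodic inputs with the same smallest and average covariance eigenvalues. No input is best at every step size. After an integration of order 1/2 in the variable $(2/\mu-1)^2$, however, one rate curve lies above all others, and no smaller order has this property. The extremal curve is the one found by Young for successive overrelaxation (SOR). Two consequences are 1) the a.s. rate, averaged over the stable step sizes, can exceed the prediction of independence theory by a factor that is logarithmic in the eigenvalue spread, and the largest average is found exactly; and 2) Varga's optimality theorem for consistent orderings, which fails for general positive definite matrices, holds for all of them in integrated form.**

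***Index Terms*—Abel transform, adaptive filter, almost-sure convergence, Kaczmarz method, Lyapunov exponent, rate of convergence, successive overrelaxation.**

## I. Introduction

The speed of an adaptive filter is usually attributed to its least excited mode. If the step size $\mu$ is small and $\lambda$ is the smallest eigenvalue of the input covariance, the weight error is expected to decay roughly as $e^{-\mu\lambda n}$.

At larger step sizes this rule can be pessimistic. Nascimento and Sayed [1] showed that an ensemble-average learning curve follows the mean-square curve only at first, and then decays at the faster a.s. rate. In their phrase, filters seem to be "smarter" than we think. In this paper we ask how smart a filter can be, and which input makes it smartest.

### A. Background and Objectives

For one tap, the a.s. rate is an explicit expectation, which [1] plots against the step size. For several taps, [1] finds the rate when the regressors lie on orthogonal axes, and otherwise studies the determinant of the transition matrix. The determinant does not see $\lambda$, so it cannot tell how far a filter may overcome poor excitation.

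Suppose, then, that the filter length and $\lambda$ are prescribed, and that the distribution and time dependence of the regressors are free. Is there a highest plot of rate against step size? For filters whose updates are relaxed projections, such as normalized LMS (NLMS), we establish the following facts.

1) At any one step size, the rate can stay bounded away from zero as $\lambda\to0$.
2) Every rate curve is a superposition of elementary curves with total weight exactly $\lambda$. The input can only redistribute this weight.
3) One curve maximizes, at every point, the half-order integral of the rate. The order 1/2 cannot be lowered.
4) The same curve maximizes the area under the rate curve over every interval $(\mu_1,2)$. For even filter lengths, it is attained by a tapped delay line.
5) Independent regressors of unit norm attain it only in the orthogonal model of [1] with equal probabilities.

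Several earlier works are related to ours. The a.s. rate for small step sizes is studied in [2]. The noiseless NLMS recursion is the relaxed Kaczmarz method, and its cyclic version is SOR. Most results on these methods, such as [3]–[5], concern guaranteed rates, whereas we study the best possible ones. The closest results that we know are classical. Young [6] computed the rate of SOR for consistently ordered matrices, and Kahan [7] gave the determinant bound. For matrices with nonpositive off-diagonal entries, Varga [8] proved that neither Gauss–Seidel nor optimally relaxed SOR can improve on Young's values. We require no sign condition and no periodicity.

The use of complex parameters to bound Lyapunov exponents goes back to Herman [9] and to Craig and Simon [10]. The multivariate Golden–Thompson inequality [11] relates a matrix product to a matrix sum by averaging over complex powers of the factors. Lemm and Sutter [12] remove these powers under gap and alignment hypotheses. Our averages involve real step sizes only, and our argument resembles the derivation of Bode's integral [13]. Arcsine-distributed inverse step sizes, which appear below, were used for gradient descent by Altschuler and Parrilo [14].

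## II. Examples and Motivation

The examples in this section show why rates should be compared over a range of step sizes. We begin with the definitions.

### A. Rate Curves

Consider the noiseless weight-error recursion in $\mathbb R^M$

$$\tilde{\mathbf w}_n=(I-\mu P_n)\tilde{\mathbf w}_{n-1}=\Phi_n\tilde{\mathbf w}_0,\qquad 0<\mu<2, \tag{1}$$

where $\{P_n\}$ is a stationary ergodic sequence of orthogonal projections that does not depend on $\mu$. The LMS filter with unit-norm regressors has $P_n=\mathbf x_n\mathbf x_n^T$, and NLMS reduces to this case for any nonzero regressors. The affine projection algorithm corresponds to projections of higher rank. Periodic inputs are included by giving them a uniformly random phase.

Let $R=EP_n$, which we assume positive definite, and define

$$\lambda=\lambda_{\min}(R),\qquad \bar\lambda=\frac{\operatorname{Tr}R}{M},\qquad \beta=1-\frac{\lambda}{\bar\lambda}\in[0,1).$$

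For unit-norm regressors, $\bar\lambda=1/M$. With $\|\cdot\|$ the spectral norm, the *rate curve* is

$$r(\mu)=\lim_{n\to\infty}r_n(\mu),\qquad r_n(\mu)=-\frac1nE\ln\|\Phi_n\|. \tag{2}$$

By submultiplicativity, the limit exists and equals $\sup_n r_n$. The Furstenberg–Kesten theorem [15] gives $-\frac1n\ln\|\Phi_n\|\to r$ a.s. For almost every initial condition, $2r$ is thus the exponent with which $\|\tilde{\mathbf w}_n\|^2$ eventually decays. The same is true of its average over any fixed number of experiments.

For comparison, independent regressors give $E\Phi_n=(I-\mu R)^n$. The decay exponent of $(E\|\Phi_n\|^2)^{1/2}$ is then at most $-\ln|1-\mu\lambda|\approx\mu\lambda$.

We will also regard functions of $\mu$ as functions of

$$y=\frac2\mu-1\qquad\text{or}\qquad u=y^2 .$$

Both variables range over $(0,\infty)$, and small values correspond to large step sizes.

### B. The Determinant Bound

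A single-tap filter with input $\pm1$ has the rate curve

$$h=-\ln|1-\mu|=\ln\left|\frac{y+1}{y-1}\right|.$$

Since $\|\Phi_n\|^M\ge|\det\Phi_n|=|1-\mu|^{\sum_i\operatorname{Tr}P_i}$, every input satisfies, as in [1] and [7],

$$0\le r_n\le r\le\bar\lambda h. \tag{3}$$

### C. Examples

*1) Orthogonal Regressors:* In the simplified model of [1] with unit amplitude, the regressors are independent and $\mathbf x_n$ is the basis vector $\mathbf e_l$ with probability $p_l$. The matrix $\Phi_n$ is diagonal, $\lambda=\min_l p_l$, and $r=\lambda h$.

*2) Alternating Regressors:* Let $\mathbf x,\mathbf x'$ be unit vectors in a plane, with inner product $\beta$. The product of their two update matrices has trace $2(1-\mu)+\mu^2\beta^2$ and determinant $(1-\mu)^2$. Its eigenvalues are therefore the squares of

$$\frac{\beta\pm\sqrt{u-1+\beta^2}}{1+y}.$$

Minus the logarithm of its spectral radius is *Young's curve* [6],

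$$Y_\beta=\begin{cases}h,&u\le1-\beta^2,\\[4pt] 2\ln\dfrac{1+y}{\beta+\sqrt{u-1+\beta^2}},&u>1-\beta^2.\end{cases} \tag{4}$$

Note that $Y_\beta\le Y_0=h$.

For $M\ge2$, cycle through $\mathbf x$, $\mathbf x'$, and an orthonormal basis of their orthogonal complement. Then $\lambda=(1-\beta)/M$ and $r=Y_\beta/M$.

If $M$ is even, a tapped delay line gives the same $\lambda$ and $r$. Feed it one pulse every $M/2$ samples, with alternating heights $a$ and $b$, where $a^2+b^2=1$ and $2ab=\beta$. The filter then splits into $M/2$ copies of the planar system.

*3) A Resonant Input:* Let $M=2$, fix $\mu_1\in(0,2)$ with $\mu_1\neq1$, and put $q=1-\mu_1$. By continuity in the regressor, one update can turn a given line through any sufficiently small angle. Hence some product $G$ of $j$ updates maps $\mathbf e_1$ to a multiple of $\mathbf e_2$.

Follow these updates by $N$ copies of the regressor $\mathbf e_2$, and repeat periodically. The matrix of one period has trace $q^NG_{22}$ and determinant $q^{N+j}$, so its spectral radius is at most $2|q|^{N/2}$. As $N\to\infty$,

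$$\lambda\le\frac{j}{N+j}\to0,\qquad r(\mu_1)\to\tfrac12h(\mu_1).$$

The last example shows that, at a single step size, (3) can be nearly attained however poor the excitation is. We will see that Example 2 is nevertheless the best input when the whole curve is taken into account.

## III. Analysis in the Scalar Case

In this section we introduce an average over step sizes and evaluate it on scalar functions.

### A. An Average over Step Sizes

For a measurable function $g$ of $u$ that is bounded below, define the Abel transform

$$\mathcal Ag(u)=\frac1{2\pi}\int_0^u\frac{g(t)\,dt}{\sqrt{u-t}}=\frac2\pi\int_0^{\pi/2}\left[\frac y2\,g\right]_{y=\sqrt u\cos\phi}d\phi. \tag{5}$$

Since $y/2\approx1/\mu$ for small step sizes, $\mathcal Ar$ is an average of the eigenvalue that an observer would infer from the measured rate.

Let $K_x(u)=(u-x)^{-1/2}$ for $u>x$, and $K_x(u)=0$ otherwise. The identity $\int_x^u[(t-x)(u-t)]^{-1/2}dt=\pi$ gives, for $x\ge0$,

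$$\mathcal AK_x=\tfrac12\mathbf 1_{\{u>x\}},\qquad \mathcal A\mathcal Ag(u)=\frac1{4\pi}\int_0^ug(t)\,dt. \tag{6}$$

In particular, $\mathcal A(1/y)=1/2$. Also, a locally integrable $g$ is determined almost everywhere (a.e.) by $\mathcal Ag$.

### B. The Single-Tap Filter and Young's Curve

Direct integration shows that both cases of (4) are contained in the formula

$$Y_\beta=2\int_\beta^1K_{1-c^2}\,dc. \tag{7}$$

By (6), $\mathcal AY_\beta(u)$ is the length of the set $\{c\in(\beta,1):c^2>1-u\}$. This gives our first lemma.

**Lemma 1 (Transform of Young's Curve):** Let $H(u)=1-\sqrt{(1-u)_+}$. Then

$$\mathcal Ah=H,\qquad \mathcal AY_\beta=\min\{1-\beta,\,H\}.\qquad\square$$

### C. Bounded Rational Functions

We next move the zero of the single-tap factor $(y-1)/(y+1)$ to a complex point $w$ with $\operatorname{Re}w>0$. Define

$$G_w(y)=\ln\left|\frac{y+\bar w}{y-w}\right|.$$

Fix $k=\sqrt u$, and write $w=\frac k2(\zeta+\zeta^{-1})$ with $|\zeta|\le1$. Then $\operatorname{Re}\zeta>0$, and

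$$|k\cos\phi-w|=\frac{k}{2|\zeta|}\,|1-\zeta e^{i\phi}|\,|1-\zeta e^{-i\phi}|.$$

The logarithm of this expression has the Fourier expansion, convergent in $L^2$,

$$\ln\frac{k}{2|\zeta|}-2\sum_{m\ge1}\frac{\operatorname{Re}\zeta^m}{m}\cos m\phi .$$

For real $y$ we have $|y+\bar w|=|y+w|$. Substituting $\phi\to\pi-\phi$ in the contribution of this numerator to (5), we obtain

$$\begin{aligned}\mathcal AG_w(u)&=-\frac1\pi\int_0^\pi k\cos\phi\,\ln|k\cos\phi-w|\,d\phi\\&=k\operatorname{Re}\zeta=\operatorname{Re}w-\operatorname{Re}\sqrt{w^2-u}.\end{aligned} \tag{8}$$

Here the square root is $\frac k2(\zeta^{-1}-\zeta)$, whose real part is nonnegative. Therefore $\mathcal AG_w\le\operatorname{Re}w$.

**Lemma 2 (Bound by the Initial Slope):** Let $f(y)$ be a rational function with $|f|\le1$ for $\operatorname{Re}y\ge0$. Suppose that $f(y)=1-2c/y+O(y^{-2})$ at infinity, with $c$ real. Then $\mathcal A(-\ln|f|)\le c$ for all $u>0$.

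*Proof:* Let $w_j$ be the zeros of $f$ in the open right half-plane, counted with multiplicity, and let $\ell(t)=-\ln|f(it)|\ge0$. For $y>0$, the Poisson–Jensen formula reads

$$-\ln|f(y)|=\sum_jG_{w_j}(y)+\frac1\pi\int_{-\infty}^\infty\frac{y}{y^2+t^2}\,\ell(t)\,dt. \tag{9}$$

Multiply by $y/2$ and let $y\to\infty$. Monotone convergence gives

$$c=\sum_j\operatorname{Re}w_j+\frac1{2\pi}\int_{-\infty}^\infty\ell(t)\,dt .$$

Now apply $\mathcal A$ to (9). The zero $w_j$ contributes at most $\operatorname{Re}w_j$. Since $y/(y^2+t^2)\le1/y$ and $\mathcal A(1/y)=1/2$, the integral contributes at most $\frac1{2\pi}\int\ell$. $\square$

## IV. Analysis in the Vector Case

We now apply Lemma 2 to one entry of the transition matrix. Throughout this section, $F=\mathcal Ar$.

### A. The Weakest Mode

The first step also applies to unnormalized LMS. For the moment, let $\{P_i\}$ be any stationary sequence of positive semidefinite matrices with $E\|P_i\|<\infty$, and put $d_i=(\|P_i\|-1)_+$.

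Allow $\mu=2/(1+y)$ to be complex. The matrix $(I-\mu P_i)/(1+\mu d_i)$ is normal, and its eigenvalues have the form

$$\frac{y+1-2a}{y+1+2d_i},\qquad 0\le a\le1+d_i .$$

Since $|1-2a|\le1+2d_i$, this matrix is a contraction whenever $\operatorname{Re}y\ge0$.

Let $\mathbf v$ be a unit eigenvector of $R$ for the eigenvalue $\lambda$. For each realization of the input, the function

$$f(y)=\frac{\mathbf v^T\Phi_n\mathbf v}{\prod_{i=1}^n(1+\mu d_i)}$$

satisfies the hypotheses of Lemma 2 with $c=\sum_{i=1}^n(\mathbf v^TP_i\mathbf v+d_i)$. For real $y>0$ we also have $|f|\le\|\Phi_n\|$. Taking expectations and dividing by $n$ gives

$$\mathcal Ar_n\le\lambda+Ed_1 .$$

Because $r_n\ge-2Ed_1$, Fatou's lemma allows us to let $n\to\infty$. We have proved the following statement.

**Lemma 3 (Weakest-Mode Bound):** For all $u>0$, $F(u)\le\lambda+E(\|P_1\|-1)_+$. $\square$

We return to projections, for which $d_i=0$ and so $F\le\lambda$. By (3) and Lemma 1, we also have $F\le\bar\lambda H$. These two bounds come from unrelated arguments. Yet Lemma 1 shows that their minimum is the transform of $\bar\lambda Y_\beta$. This yields the main result.

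**Theorem 1 (Extremal Rate Curve):** Let $r_*=\bar\lambda Y_\beta$. For every stationary ergodic sequence of orthogonal projections and every $u>0$,

$$\boxed{\ \mathcal Ar(u)\le\mathcal Ar_*(u)=\min\left\{\lambda,\ \bar\lambda\left(1-\sqrt{(1-u)_+}\right)\right\}.\ } \tag{10}$$

Equality holds for a.e. $u$ if, and only if, $r=r_*$ a.e. For unit-norm regressors, every $M\ge2$, and every $\lambda\in(0,1/M]$, Example 2 gives equality for all $u$. $\square$

We write $F_*=\mathcal Ar_*$ from now on. The argument before the passage to the limit also applies to any finite deterministic record. Thus (10) holds for $-\frac1n\ln\|\Phi_n\|$, with $R$ replaced by $\frac1n\sum_iP_i$.

### B. A Conservation Law

The next result, proved in Appendix A, explains the form of (10).

**Theorem 2 (Conservation of $\lambda$):** The function $F$ is nondecreasing, with $F(0+)=0$ and $F(\infty)=\lambda$. Moreover,

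$$r(u)=2\int_{[0,u)}\frac{dF(x)}{\sqrt{u-x}}\qquad\text{for a.e. }u.\qquad\square \tag{11}$$

Every input therefore distributes the same mass $\lambda$ along the $u$ axis. The determinant limits how much of this mass can lie near $u=0$, that is, near $\mu=2$. Young's curve fills the available room from $u=0$ upward until the mass is used up.

### C. Areas Under the Rate Curve

Applying $\mathcal A$ once more to (10) and using (6), we find

$$D(u)\triangleq\int_0^u(r_*-r)\,dt=4\pi\,\mathcal A(F_*-F)(u)\ge0. \tag{12}$$

Unless $r=r_*$ a.e., the difference $F_*-F$ is positive on a set of positive measure, and then $D(u)>0$ for all large $u$.

Consider a weight $\psi(\mu)\ge0$. Since $|du|=4(2-\mu)\mu^{-3}d\mu$, we have $\psi\,d\mu=\varphi\,|du|$ with $\varphi=\mu^3\psi/(4(2-\mu))$. Suppose that $\varphi$ is nonincreasing in $u$ and that $\int r_*\varphi\,du<\infty$.

Because $r_*\sim2\lambda/\sqrt u$ at infinity, $\varphi$ must tend to zero. Hence $\varphi(u)=\nu((u,\infty))$ a.e. for a positive measure $\nu$. Tonelli's theorem, applied to $r$ and $r_*$ separately, gives

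$$\int_0^2r_*\psi\,d\mu-\int_0^2r\psi\,d\mu=\int D\,d\nu\ge0 .$$

If $\psi$ is positive everywhere, then $\nu$ has mass beyond every point, so the inequality is strict unless $r=r_*$ a.e. This proves the first part of the next theorem. The two explicit integrals are evaluated in Appendix B.

**Theorem 3 (Area Laws):** Let $\psi\ge0$ be such that $\mu^3\psi(\mu)/(2-\mu)$ is nondecreasing in $\mu$. Then

$$\int_0^2r\psi\,d\mu\le\int_0^2r_*\psi\,d\mu .$$

If $\psi>0$ and the right-hand side is finite, equality holds only when $r=r_*$ a.e. In particular, $\int_{\mu_1}^2r\,d\mu\le\int_{\mu_1}^2r_*\,d\mu$ for every $\mu_1\in[0,2)$, and

$$\frac12\int_0^2r(\mu)\,d\mu\le\lambda\,\frac{(1+\beta)\operatorname{artanh}\beta-\beta}{\beta^2}, \tag{13}$$

$$\int_0^2\frac{r(\mu)}{\mu(2-\mu)}\,d\mu\le\frac\pi2\,\bar\lambda\arccos\left(1-\frac\lambda{\bar\lambda}\right). \tag{14}$$

The fraction in (13) is read as 1 when $\beta=0$. $\square$

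The approximation $\mu\lambda$ of independence theory has average $\lambda$ over $(0,2)$. The fraction in (13) is therefore the largest possible average gain over that approximation. For poor excitation it equals

$$\ln(2\bar\lambda/\lambda)-1+o(1).$$

In the same regime, the right-hand side of (14) is asymptotic to $\pi\sqrt{\lambda\bar\lambda/2}$. Thus no input can maintain a rate of larger order than $\sqrt{\lambda\bar\lambda}$ over an octave of $y$.

Finally, (12) says where a resonance such as that of Example 3 is paid for. Any area gained above Young's curve is offset by at least as much area lost at larger step sizes.

### D. How Much Averaging Is Needed

For $\alpha>0$, let

$$I^\alpha g(u)=\frac1{\Gamma(\alpha)}\int_0^u(u-t)^{\alpha-1}g(t)\,dt,$$

and let $I^0g=g$. These operators preserve inequalities and satisfy $I^\alpha I^{\alpha'}=I^{\alpha+\alpha'}$. Also, $I^{1/2}=2\sqrt\pi\,\mathcal A$.

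**Theorem 4 (The Order 1/2 Is Critical):** Fix $M\ge2$, $0<\lambda<1/M$, and $\alpha\ge0$. Among the unit-norm inputs with these values of $M$ and $\lambda$, there is one that maximizes $I^\alpha r(u)$ for all $u$ simultaneously if, and only if, $\alpha\ge1/2$.

*Proof:* For $\alpha\ge1/2$, apply $I^{\alpha-1/2}$ to (10).

Now let $\alpha<1/2$, and suppose that a maximizer $r$ exists. Applying $I^{1/2-\alpha}$ to $I^\alpha r\ge I^\alpha r_*$ gives $F\ge F_*$. Hence $r=r_*$ a.e. by Theorem 1.

Compare $r_*$ with the curve $\lambda h$ of Example 1. By (7), both curves have the form (11) for every $u$, with distribution functions $F_*$ and $\lambda H$, respectively. These functions agree at $0$ and on $[1,\infty)$, while $F_*>\lambda H$ on $(0,1)$.

For $u>x$ we have $I^\alpha K_x=c_\alpha(u-x)^{\alpha-1/2}$, where $c_\alpha=\Gamma(\frac12)/\Gamma(\alpha+\frac12)$. Integration by parts then gives, for every $u>1$,

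$$I^\alpha(\lambda h)-I^\alpha r_*=c_\alpha(1-2\alpha)\int_0^1(u-x)^{\alpha-3/2}\,(F_*-\lambda H)(x)\,dx>0 .$$

This contradicts maximality. $\square$

### E. Independent Regressors

The extremal input of Example 2 is periodic. To see whether independent regressors can match it, we use a theorem of Furstenberg and Ledrappier [16, Ch. 7]. It states that if all Lyapunov exponents of a product of iid matrices coincide, and the matrices and their inverses are bounded, then some probability measure on the set of lines is invariant under almost every factor.

Suppose that iid unit-norm regressors give $r=r_*$ a.e. By (4), $r=h/M$ for some $\mu\in(1,2)$. The top Lyapunov exponent then equals the average exponent, so all exponents coincide.

Under iteration of $I-\mu\mathbf x\mathbf x^T$, every line other than that of $\mathbf x$ converges to a line in $\mathbf x^\perp$. By Poincaré recurrence, the invariant measure is therefore concentrated on lines parallel or orthogonal to $\mathbf x$. Fubini's theorem yields a unit vector $\mathbf e$ such that, a.s., either $\mathbf x_n=\pm\mathbf e$ or $\mathbf x_n\perp\mathbf e$.

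The rate along $\mathbf e$ is $h\cdot\Pr(\mathbf x_n=\pm\mathbf e)$, so this probability is $1/M$. On the invariant subspace $\mathbf e^\perp$, each update is either the identity or again of the form $I-\mu\mathbf x\mathbf x^T$, and all rates still equal $h/M$. The argument can thus be repeated on that subspace. Together with Example 1, this gives the following conclusion.

**Corollary 1 (Independent Extremals):** For iid unit-norm regressors, equality holds in (13) or (14) if, and only if, the line spanned by $\mathbf x_n$ is uniformly distributed over $M$ orthogonal axes. $\square$

### F. Successive Overrelaxation

Let $A$ be symmetric positive definite, scaled to have unit diagonal. Write $A=X^TX$, where the square matrix $X$ has unit columns $\mathbf x_i$. Relaxing the $i$th equation with parameter $\omega$ multiplies the error by $I-\omega\mathbf e_i\mathbf e_i^TA$, and

$$X(I-\omega\mathbf e_i\mathbf e_i^TA)=(I-\omega\mathbf x_i\mathbf x_i^T)X .$$

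The SOR iteration matrix $S_\omega$ is therefore similar to one period of (1), with $\mu=\omega$ and $R=XX^T/M$. Its spectral radius satisfies $-\ln\rho(S_\omega)=Mr(\omega)$, and $\beta=1-\lambda_{\min}(A)$. Since $\rho(S_\omega)$ is continuous in $\omega$, Theorem 3 gives the next statement.

**Corollary 2 (Optimality of Consistent Orderings):** For every symmetric positive definite $A$ with unit diagonal,

$$\int_0^2\ln\frac1{\rho(S_\omega)}\,\frac{d\omega}{\omega(2-\omega)}\le\frac\pi2\arccos\bigl(1-\lambda_{\min}(A)\bigr).$$

Equality holds if, and only if, $\rho(S_\omega)=e^{-Y_\beta}$ for all $\omega\in(0,2)$. By Young's theorem [6], this is the case for every consistently ordered $A$. $\square$

The integration cannot be omitted. Take $M=3$, with $A_{12}=A_{13}=1/\sqrt2$ and $A_{23}=1/2$. Then $\lambda_{\min}(A)=(5-\sqrt{17})/4$, and the Gauss–Seidel matrix $S_1$ has characteristic polynomial $z(z-\frac12)^2$. Its spectral radius $1/2$ is smaller than Young's value $\beta^2\approx0.61$. Varga's pointwise comparison [8] therefore fails without its sign condition.

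## V. Concluding Remarks

The a.s. rate of a normalized adaptive filter obeys two constraints, one from its weakest mode and one from its determinant. After a half-order integration, a single input meets the smaller of the two at every point. This identifies Young's curve as the best possible rate curve and gives the exact largest average gain over independence theory.

Two questions are not settled here. For unnormalized LMS with varying regressor norms, Lemma 3 still holds, but we have not identified an extremal curve. For independent regressors with $\lambda<\bar\lambda$, Corollary 1 shows that (13) and (14) are strict, but we have not determined the size of the gap.

## Appendix A

We prove Theorem 2 by treating $r$ as a function on the half-plane $\operatorname{Re}y>0$.

*Monotonicity:* The matrix $\Phi_n$ is analytic and contractive on this half-plane, so $-\ln\|\Phi_n\|$ is nonnegative and superharmonic. Fatou's lemma and Tonelli's theorem show that $r_n$ is lower semicontinuous and has the super-mean-value property. The sequence $r_{2^j}$ increases to $r$, which is finite for real $\mu\ne1$ by (3). Hence $r$ is nonnegative and superharmonic, as in [10].

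By the Riesz and Herglotz representation theorems [17], every such function has the form

$$r(y)=a\operatorname{Re}y+\int_{\mathbb R}\frac{\operatorname{Re}y}{|y-it|^2}\,d\tau(t)+\int_{\operatorname{Re}w>0}G_w(y)\,d\sigma(w),$$

with $a\ge0$ and positive measures $\tau$ and $\sigma$.

On the positive real axis, the first two kernels become nondecreasing in $y$ after multiplication by $y$. Their transforms are therefore nondecreasing in $u$, by the second form of (5). The transform of the third kernel is nondecreasing by (8), because

$$2\left(\operatorname{Re}\sqrt{w^2-u}\right)^2=|w^2-u|+\operatorname{Re}(w^2)-u$$

is nonincreasing in $u$. Thus $F$ is nondecreasing.

*Limits:* Inequality (10) gives $F(0+)=0$ and $F(\infty)\le\lambda$. For the reverse inequality, fix $n$ and note that $\Phi_n=I-\mu\sum_iP_i+O(\mu^2)$. Since $r\ge r_n$, Fatou's lemma gives

$$\liminf_{\mu\downarrow0}\frac{r(\mu)}\mu\ge E\,\lambda_{\min}\Bigl(\frac1n\sum_{i=1}^nP_i\Bigr).$$

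By the ergodic theorem, the right-hand side tends to $\lambda$ as $n\to\infty$. Hence $\liminf_{y\to\infty}yr/2\ge\lambda$. Another use of Fatou's lemma, in the second form of (5), gives $F(\infty)\ge\lambda$.

*Inversion:* By (6), the right-hand side of (11) has transform $F(u-)$, which equals $\mathcal Ar$ a.e. Both sides of (11) are locally integrable, so they agree a.e. $\square$

## Appendix B

Here we evaluate the integrals of $r_*$ that appear in (13) and (14). In (7), put $b=\sqrt{1-c^2}$ and substitute $y=b\cosh t$, so that $K_{1-c^2}\,dy=dt$.

Since $d\mu/(\mu(2-\mu))=|dy|/(2y)$, we obtain

$$\int_0^2\frac{Y_\beta\,d\mu}{\mu(2-\mu)}=\int_\beta^1\!\!\int_0^\infty\frac{dt\,dc}{b\cosh t}=\frac\pi2\int_\beta^1\frac{dc}{\sqrt{1-c^2}}=\frac\pi2\arccos\beta .$$

Multiplication by $\bar\lambda$ gives the right-hand side of (14).

For (13), differentiate the identity

$$\int_0^\infty\frac{dt}{a+b\cosh t}=\frac{\operatorname{arcosh}(a/b)}{\sqrt{a^2-b^2}}$$

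with respect to $a$ at $a=1$. This gives $\int_0^\infty(1+b\cosh t)^{-2}dt=(\operatorname{artanh}c-c)/c^3$. Since $d\mu=2|dy|/(1+y)^2$,

$$\begin{aligned}\frac12\int_0^2Y_\beta\,d\mu&=2\int_\beta^1\frac{\operatorname{artanh}c-c}{c^3}\,dc=\left[\frac{c-(1-c^2)\operatorname{artanh}c}{c^2}\right]_\beta^1\\&=(1-\beta)\,\frac{(1+\beta)\operatorname{artanh}\beta-\beta}{\beta^2}.\end{aligned}$$

Multiplying by $\bar\lambda$ and using $\bar\lambda(1-\beta)=\lambda$ gives the right-hand side of (13). $\square$
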